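# Sharp Convergence Rates for Empirical Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Empirical Gaussian process (GP) takes its mean and covariance from $S$ observed sample paths. Lin et al. (2026) state that it converges weakly, with no rate, when the true kernel satisfies Dudley's entropy condition. We bound its Wasserstein distance to the limit, in the supremum norm, from both sides. Let $r(t)$ be the expected distance from a centered sample of the limiting GP to the RKHS ball of radius $t$. For subgaussian data and every continuous limiting GP, the expected error is at most a constant times the average of $r$ over $[0,\sqrt S]$. For Gaussian data this is sharp up to a factor $\log S$ for every kernel. For the Matérn-$\nu$ kernel in dimension $p\ne2\nu$, the exact order is $S^{-\min(\nu/p,\,1/2)}$. We also show that an assumption beyond the kernel is needed: the original statement fails for a bounded process with nearly subgaussian tails.

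## 1. Introduction

A GP model is only as good as its prior. When independent realizations of the data-generating process are available, their sample mean and sample covariance can serve as that prior. Lin et al. (2026) call the result the *Empirical GP* and report strong performance in forecasting and learning curve extrapolation.

Their main theoretical result (Proposition 1) states that the Empirical GP almost surely converges weakly, in the space of continuous functions, to the GP with the true mean and covariance. It does not say how many paths are needed. Estimating the kernel well is not enough to answer this. For Gaussian data the kernel always converges uniformly at rate $S^{-1/2}$, yet we show that the law of the process can converge far more slowly.

This paper determines the rate at which the law converges. It makes four contributions:

1. We prove a finite-sample Wasserstein bound for all subgaussian processes (Theorem 1). Dudley's condition is replaced by continuity of the limiting GP, without which the question has no meaning.
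2. We prove a lower bound for every Gaussian target, always within a factor $\log S$ of the upper bound (Theorem 2).
3. We obtain exact rates for polynomial small ball behavior, apart from one critical exponent (Corollary 3). These rates are minimax optimal (Proposition 4), and the upper bounds pass to posteriors (Corollary 5).
4. We show that Proposition 1 of Lin et al. is false as stated, even for bounded paths with nearly subgaussian tails (Proposition 6).

## 2. Related Work

**Multiplier Bootstrap.** The centered Empirical GP is the Gaussian multiplier bootstrap process. It converges for almost every sample exactly when the data satisfy the central limit theorem and have a square-integrable norm (Giné & Zinn, 1990; Ledoux & Talagrand, 1991, Chapter 10). Together with the comparison theorem of Talagrand (1987), this already gives qualitative convergence for subgaussian data. Our contribution is the rate. Existing quantitative results treat the law of a supremum (Chernozhukov et al., 2016; Giessing, 2023) or couplings over VC-type classes (Cattaneo et al., 2026).

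**Distances Between Gaussian Measures.** In Hilbert space, the 2-Wasserstein distance between Gaussian measures has a closed form (see Masarotto et al., 2019; Minh, 2021). No such formula is available in the supremum norm, where Balasubramanian et al. (2023) obtain upper bounds by Stein's method and smoothing. We know of no earlier two-sided estimate for the Empirical GP in this norm.

**Covariance Estimation.** Koltchinskii & Lounici (2017) determine the operator norm error of a Gaussian sample covariance. Their bound gives the rate $S^{-1/2}$ for the kernel, and we use it in the proof of Theorem 2.

**Small Ball Probabilities.** The links between RKHS approximation, entropy and small balls go back to Kuelbs & Li (1993), Talagrand (1993) and Li & Linde (1999); see also Mourtada (2026). Boissard & Le Gouic (2014) use small balls to study the empirical *measure* of Gaussian samples, whose rates are logarithmic for the kernels of Corollary 3.

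## 3. Convergence of Empirical Gaussian Processes

### 3.1 Preliminaries

Let $\mathcal X$ be a compact metric space, and let $f$ be a random element of $C(\mathcal X)$ with mean $m$ and covariance $k$. Throughout, we assume that $\gamma=\mathcal{GP}(m,k)$ has continuous paths and that $\sigma^2=\max_xk(x,x)>0$. Laws on $C(\mathcal X)$ are compared by
$$W(\mu,\nu)=\inf\{\mathbb E\|h-h'\|_\infty:\ h\sim\mu,\ h'\sim\nu\}.$$
Convergence in $W$ implies weak convergence.

We call $f$ *$\kappa$-subgaussian* if every finite linear combination $\ell$ of point evaluations satisfies
$$\log\mathbb E\,e^{\ell(f-m)}\le\tfrac12\kappa^2\operatorname{Var}\ell(f).\tag{1}$$
GPs satisfy (1) with $\kappa=1$. Random series with independent, unit-variance, uniformly subgaussian coefficients also satisfy it.

The letters $c,C$ denote positive constants, absolute unless a dependence is indicated. We write $\asymp$ for equality up to constant factors.

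### 3.2 Function-Space View

Given independent copies $f_1,\dots,f_S$ of $f$, put
$$m_S=\frac1S\sum_{j=1}^Sf_j,\qquad k_S=\frac1S\sum_{j=1}^S(f_j-m_S)\otimes(f_j-m_S).$$
The Empirical GP $\gamma_S=\mathcal{GP}(m_S,k_S)$ is the law, given the data, of
$$m_S+S^{-1/2}\sum_{j=1}^S\beta_j(f_j-m_S),\qquad\beta\sim\mathcal N(0,I_S).\tag{2}$$
Its error is the random variable $D_S=W(\gamma_S,\gamma)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$, and let $g\sim\mathcal{GP}(0,k)$. Define
$$r(t)=\mathbb E\inf_{\|h\|_{\mathcal H}\le t}\|g-h\|_\infty,\qquad R_S=\frac1{\sqrt S}\int_0^{\sqrt S}r(t)\,dt.$$
Almost surely $g$ lies in the closure of $\mathcal H$ in $C(\mathcal X)$. Hence $r(t)$ and $R_S$ decrease to zero.

### 3.3 Theoretical Results

All proofs are in Appendix A.

**Theorem 1.** *Let $f$ be $\kappa$-subgaussian. For all $S\ge1$ and $u\ge1$, with probability at least $1-6e^{-u}$,*
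$$D_S\le C_\kappa\Big(R_S+\frac{\sigma u}{\sqrt S}\Big).$$
*In particular, $\mathbb ED_S\le C_\kappa R_S$, and $D_S\to0$ almost surely.*

The constant depends on neither the domain nor the kernel. The same function $r$ bounds the error from below.

**Theorem 2.** *Let $f$ be Gaussian. For all $S\ge1$,*
$$\mathbb ED_S\ \ge\ \frac c{\sqrt S}\sup_{0\le t\le\sqrt S}(1+t)\,r(t)\ \ge\ \frac{c\,R_S}{\log(1+\sqrt S)}.$$

Every separable Banach space embeds isometrically in some $C(\mathcal X)$, so both theorems hold in all such spaces. For many kernels the two bounds meet.

**Corollary 3.** *Suppose that $-\log\mathbb P(\|g\|_\infty\le\varepsilon)\asymp\varepsilon^{-1/\alpha}$ as $\varepsilon\to0$, where $\alpha>0$ and $\alpha\ne1/2$. If $f$ is Gaussian, then*
$$\mathbb ED_S\asymp S^{-\min(\alpha,\,1/2)},$$
*with constants depending on $k$. The upper bound holds for all subgaussian $f$.*

No other estimator does better over the corresponding classes. Let $\mathcal P_\alpha$ consist of the continuous GPs on $[0,1]$ with $r(t)\le(1+t)^{-2\alpha}$ for all $t\ge0$.

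**Proposition 4.** *Every estimator $\hat\gamma$ based on $S$ paths satisfies*
$$\sup_{\gamma\in\mathcal P_\alpha}\mathbb EW(\hat\gamma,\gamma)\ge c_\alpha S^{-\min(\alpha,\,1/2)}.$$
*The Empirical GP is therefore minimax rate optimal on $\mathcal P_\alpha$, simultaneously for all $\alpha\ne1/2$.*

The upper bounds also control inference on new observations.

**Corollary 5.** *Fix a finite dataset $\mathcal D$ with independent Gaussian noise of positive variance. Whenever $D_S\le1$, the posteriors satisfy $W(\gamma_S|\mathcal D,\ \gamma|\mathcal D)\le C_{\mathcal D,\gamma}D_S$.*

Lin et al. assume only $\mathbb E\|f\|_\infty^2<\infty$ in place of (1). This is not enough, even for convergence without a rate.

**Proposition 6.** *There is a centered process $f$ on $[0,1]$, with continuous paths and $\|f\|_\infty\le1$, such that:*

1. *$k$ is continuous and satisfies Dudley's entropy integral condition;*
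2. *for every $q>2$ and every $\ell$ as in (1), $\log\mathbb Ee^{\ell(f)}\le C_q(s^2+s^q)$, where $s^2=\operatorname{Var}\ell(f)$;*
3. *almost surely, no subsequence of $(\gamma_S)$ converges weakly in $C([0,1])$.*

Condition (1) is the case $q=2$ of the second property, so the exponent in (1) cannot be relaxed. The proof of Lin et al. deduces bounded entropy integrals for $k_S$ from uniform convergence of $k_S$. That step fails, because uniform convergence does not control covering numbers at scales below the estimation error.

### 3.4 Relation to Similar Approaches

The usual way to couple two Gaussian laws is to align their series expansions. This cannot prove Theorem 1. Since $\gamma_S$ has rank less than $S$, conditioning and Jensen's inequality show that any jointly Gaussian coupling costs at least the remainder of some expansion of $g$ after $S$ terms. For fractional Brownian motion with index $H<1/2$, that remainder has order at least $S^{-H}\sqrt{\log S}$ (Kühn & Linde, 2002). The true distance has order $S^{-H}$.

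We work instead with test functions. The gradient of a Lipschitz function generates a martingale in the dual unit ball, whose integrand is a symmetric matrix. We show that this integrand is nearly supported on low-dimensional faces of polytopes, and we chain over the spans of these faces.

Several ingredients come from elsewhere:

- Face dimensions and local Gaussian widths are standard in constrained least squares (Meyer & Woodroofe, 2000; Chatterjee, 2014). Related uses of faces appear in discrepancy theory (Lovett & Meka, 2015; Rothvoss, 2017).
- The passage from Gaussian to subgaussian data rests on van Handel (2025) and Hua et al. (2026).
- The test function for Theorem 2 is inspired by tracing attacks in privacy (Bun et al., 2014).
- Proposition 6 adapts the classical counterexamples to the central limit theorem in $C([0,1])$ (Strassen & Dudley, 1969).

## 4. Examples

The rates below are exact for Gaussian data and are upper bounds for subgaussian data.

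### 4.1 Matérn and RBF Kernels

On $[0,1]^p$, the RKHS of the Matérn-$\nu$ kernel is the Sobolev space of order $\nu+p/2$. Its unit ball has metric entropy of order $\varepsilon^{-p/(\nu+p/2)}$ in the supremum norm (Edmunds & Triebel, 1996). By Li & Linde (1999), this is equivalent to the small ball condition of Corollary 3 with $\alpha=\nu/p$. Therefore
$$\mathbb ED_S\asymp S^{-\nu/p}\quad\text{if }\nu<p/2,\qquad\qquad\mathbb ED_S\asymp S^{-1/2}\quad\text{if }\nu>p/2.$$
For example, a Matérn-$5/2$ prior is learned at rate $S^{-1/2}$ in up to four dimensions, but at rate $S^{-1/4}$ in ten.

For the RBF kernel, $-\log\mathbb P(\|g\|_\infty\le\varepsilon)$ is at most polylogarithmic in $1/\varepsilon$ (van der Vaart & van Zanten, 2011). The upper estimate in the proof of Corollary 3 then shows that $r$ is integrable. The rate is $S^{-1/2}$ in every dimension.

### 4.2 Fractional Brownian Motion

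For Hurst index $H$, the small ball condition holds with $\alpha=H$ (Monrad & Rootzén, 1995). The rate is $S^{-H}$ for $H<1/2$ and $S^{-1/2}$ for $H>1/2$.

## 5. Conclusion

For subgaussian data, the error of the Empirical GP is controlled by how well RKHS balls approximate samples of the limiting GP. For Gaussian data this description is accurate up to one logarithm for every kernel, and up to constants for the examples of Section 4. Dudley's condition is not needed under (1), and it is not sufficient without a further assumption on the data.

**Limitations and Future Work.** At the critical exponent $\alpha=1/2$, which includes Brownian motion, our bounds place the error between $S^{-1/2}$ and $S^{-1/2}\log S$. We do not determine its exact order. Theorem 2 requires Gaussian data. All results concern fully observed paths, and we do not analyze the EM estimator of Lin et al. for sparse observations.

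## A. Theory

### A.1 Notation and Cited Results

In $\mathbb R^d$, $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $\xi$ is a standard Gaussian vector. For a compact symmetric set $L$, put
$$\|x\|_L=\max_{v\in L}\langle v,x\rangle,\qquad w(L)=\mathbb E\|\xi\|_L.$$
The orthogonal projection onto a subspace $F$ is $P_F$, and $P^\perp=I-P$. Matrices carry the trace inner product. Their operator, Hilbert–Schmidt and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$. We write $a\le_{\rm cx}a'$ if $\mathbb E\Theta(a)\le\mathbb E\Theta(a')$ for all convex $\Theta$.

We use the following results. For (F1) and (F2), see Ledoux & Talagrand (1991).

**(F1)** If $\Theta$ is $\Lambda$-Lipschitz, then $\operatorname{Var}\Theta(\xi)\le\Lambda^2$ and $\mathbb Ee^{\lambda(\Theta(\xi)-\mathbb E\Theta(\xi))}\le e^{\lambda^2\Lambda^2/2}$. Also $(\mathbb E\|\xi\|_L^4)^{1/4}\le Cw(L)$.

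**(F2)** (Sudakov, Chevet.) A $\rho$-separated subset of $L$ has at most $e^{Cw(L)^2/\rho^2}$ points. If $L\subset\rho\mathbb B$ and $G$ is an $S\times d$ standard Gaussian matrix, then $\mathbb E\max_{v\in L}|Gv|\le\rho\sqrt S+w(L)$.

**(F3)** (Bellec & Zhang, 2021.) For Lipschitz $U:\mathbb R^d\to\mathbb R^d$,
$$\mathbb E\big(\langle\xi,U(\xi)\rangle-\operatorname{div}U(\xi)\big)^2=\mathbb E|U(\xi)|^2+\mathbb E\operatorname{tr}\big(\nabla U(\xi)^2\big).$$

**(F4)** (Koltchinskii & Lounici, 2017.) If $L\subset\rho\mathbb B$ and $\xi_1,\dots,\xi_n$ are independent copies of $\xi$, then
$$\mathbb E\max_{v\in L}\Big|\sum_{j=1}^n\big(\langle v,\xi_j\rangle^2-|v|^2\big)\Big|\le C\big(\sqrt n\,\rho\,w(L)+w(L)^2\big).$$

**(F5)** (Tropp, 2012.) A sum of $S$ independent centered symmetric $n\times n$ matrices, each of operator norm at most $\Lambda$, has norm above $x$ with probability at most $2n\,e^{-x^2/(8S\Lambda^2)}$.

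**(F6)** (van Handel, 2025, Theorem 1.1.) If $\mathbb Ee^{\langle v,a\rangle}\le e^{\kappa^2|v|^2/2}$ for all $v$, then $a\le_{\rm cx}C\kappa\xi$.

**(F7)** (Hua et al., 2026, Proposition 3.3.) Suppose $a$ takes finitely many values and $a\le_{\rm cx}b\xi/2$. Then $a$ and $\xi$ can be coupled so that $a=\mathbb E[b\xi\mid a]$ and the law of $\xi$ given $a$ has a log-concave density with respect to $\mathcal N(0,I)$. By Brascamp & Lieb (1976), this implies $\operatorname{Cov}(\xi\mid a)\preceq I$.

### A.2 Comparing Two Gaussian Measures

Let $T\subset\mathbb R^d$ be a symmetric convex body, and let $B$ be a standard Brownian motion in $\mathbb R^d$ with filtration $(\mathcal F_s)$. Write $\overline{\mathbb E}=\mathbb E\int_0^1ds$. We first show that a martingale confined to a polytope moves mostly along low-dimensional faces.

**Lemma 7.** *Let $\rho>0$ and $t\ge1$ satisfy $w(2T\cap\rho\mathbb B)\le t\rho$. Let $V=\mathbb EV+\int_0^1H_s\,dB_s$ take values in a finite set $N\subset T$, with $H$ predictable and square integrable. On an extended probability space there are random subspaces $F_s$, each spanned by points of $N$, such that*
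$$\overline{\mathbb E}(\dim F_s)^2\le Ct^4,\qquad\overline{\mathbb E}\|P_{F_s}^\perp H_s\|_{\rm HS}^2\le C\rho^2,\qquad\overline{\mathbb E}\|P_{F_s}^\perp H_s\|_*\le Ct\rho.$$

*Proof.* Let $\Pi$ be the nearest-point map onto $Q=\operatorname{conv}N$. For $y\in\mathbb R^d$, consider the face of $Q$ whose relative interior contains $\Pi y$. Let $P(y)$ be the projection onto the linear space parallel to this face.

The points $y$ assigned to a given face form a convex set, on which $\Pi$ is the projection onto the affine hull of that face. Hence $\nabla\Pi(y)=P(y)$ almost everywhere. The function $q(y)=|y-\Pi y|^2$ has Lipschitz gradient $2(y-\Pi y)$, and its Hessian is $2P(y)^\perp$ almost everywhere.

Choose a predictable polar decomposition $H_s=A_sO_s$, with $A_s\succeq0$ and $O_s$ orthogonal. Then $\tilde B=\int O\,dB$ is a Brownian motion, and $v_s=\mathbb E[V\mid\mathcal F_s]\in Q$ satisfies $dv_s=A_s\,d\tilde B_s$. Take $\xi$ independent of $B$, put $\eta=\rho/t$, and define
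$$\zeta_s=\tilde B_s+\sqrt{2-s}\,\xi,\qquad y_s=v_s+\eta\zeta_s,\qquad e_s=\Pi y_s-v_s,\qquad P_s=P(y_s),\qquad n_s=\operatorname{tr}P_s.$$
Note that $\zeta_s\sim\mathcal N(0,2I)$ for each $s$.

*Step 1: the displacement.* Let $L=2T\cap\rho\mathbb B$. Since $e_s\in2T$, we have
$$|\langle e_s,x\rangle|\le\|x\|_L\max(1,|e_s|/\rho)\quad\text{for all }x.$$
Since $v_s\in Q$, the variational inequality for $\Pi$ gives $|e_s|^2\le\eta\langle e_s,\zeta_s\rangle$. Together these yield
$$\max(1,|e_s|/\rho)\le\max\big(1,\|\zeta_s\|_L/(t\rho)\big).$$
By (F1), the right side has fourth moment at most $C$. Cauchy–Schwarz then gives
$$\mathbb E|e_s|^2\le C\rho^2,\qquad\mathbb E\langle e_s,\zeta_s\rangle^2+\mathbb E\langle e_s,\xi\rangle^2\le Ct^2\rho^2.\tag{3}$$

*Step 2: the dimension.* Given $B$, the map $\xi\mapsto U=e_s/(\eta\sqrt{2-s})$ is Lipschitz with Jacobian $P_s$. By (F3),
$$\mathbb E(\langle\xi,U\rangle-n_s)^2=\mathbb E|U|^2+\mathbb En_s.$$
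With (3), this gives $\|n_s\|_{L^2}\le Ct^2+\|n_s\|_{L^2}^{1/2}$. Hence $\mathbb En_s^2\le Ct^4$.

*Step 3: motion across the face.* Put $\Psi(s,z)=\mathbb E\,q(z+\eta\sqrt{2-s}\,\xi)$ and $z_s=v_s+\eta\tilde B_s$. The function $\Psi$ is smooth for $s\le1$, and
$$\partial_s\Psi=-\tfrac12\eta^2\operatorname{tr}\nabla^2\Psi,\qquad\nabla^2\Psi(s,z_s)=2\,\mathbb E[P_s^\perp\mid B],\qquad dz_s=(A_s+\eta I)\,d\tilde B_s.$$
Apply Itô's formula to $\Psi(s,z_s)$. The stochastic integral has mean zero, because $\nabla\Psi$ grows linearly and both $\sup_s|z_s|$ and $A$ are square integrable. Therefore
$$\overline{\mathbb E}\operatorname{tr}\big(P_s^\perp(A_s^2+2\eta A_s)\big)=\mathbb Eq(y_1)-\mathbb Eq(y_0).$$
Since $v_1\in Q$, we have $\mathbb Eq(y_1)\le\eta^2\mathbb E|\zeta_1|^2=2\eta^2d$. By (3),
$$\mathbb Eq(y_0)=\mathbb E|\eta\zeta_0-e_0|^2\ge2\eta^2d-2\eta\,\mathbb E\langle e_0,\zeta_0\rangle\ge2\eta^2d-C\rho^2.$$
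Both $\operatorname{tr}(P_s^\perp A_s^2)$ and $\operatorname{tr}(P_s^\perp A_s)$ are nonnegative, so
$$\overline{\mathbb E}\|P_s^\perp A_s\|_{\rm HS}^2\le C\rho^2,\qquad\overline{\mathbb E}\operatorname{tr}(P_s^\perp A_s)\le Ct\rho.$$
Splitting $P_s^\perp A_s=P_s^\perp A_sP_s^\perp+P_s^\perp A_sP_s$ gives
$$\|P_s^\perp A_s\|_*\le\operatorname{tr}(P_s^\perp A_s)+\sqrt{n_s}\,\|P_s^\perp A_s\|_{\rm HS}.$$
Hence $\overline{\mathbb E}\|P_s^\perp A_s\|_*\le Ct\rho$. Neither norm changes when $A_s$ is replaced by $H_s=A_sO_s$.

Finally, let $F_s$ be the linear span of the face assigned to $y_s$. It is spanned by points of $N$, contains the range of $P_s$, and has dimension at most $n_s+1$. The three bounds follow. ∎

This leads to a deterministic comparison inequality.

**Lemma 8.** *Let $\Sigma_0,\Sigma_1\succeq0$ satisfy $\Sigma_0+\Sigma_1=I$, and put $\Delta=\Sigma_1-\Sigma_0$. Let $\{0\}=N_0\subset\dots\subset N_J\subset T$ be finite sets, let $1\le t_0\le\dots\le t_J$, and let $\rho_0,\dots,\rho_J,\varepsilon>0$. Suppose that for each $i$:*

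- *(a) every point of $T$ is within Euclidean distance $\rho_i$ of $N_i$;*
- *(b) $w(2T\cap\rho_i\mathbb B)\le t_i\rho_i$;*
- *(c) $\|P_F\Delta P_F\|_{\rm HS}\le\varepsilon(\dim F+t_i^2)$ for every subspace $F$ spanned by points of $N_i$.*

*Then the Wasserstein distance for the norm $\|\cdot\|_T$ satisfies*
$$W\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le C\varepsilon\sum_{i=1}^Jt_i^2(\rho_{i-1}+\rho_i)+Ct_J\rho_J.$$

*Proof.* By Kantorovich duality and mollification, it suffices to test against smooth $\phi$ that are 1-Lipschitz for $\|\cdot\|_T$ and have bounded Hessian. Such $\phi$ satisfy $\nabla\phi\in T$. Let $\Lambda$ be the supremum of $|\langle\Delta,\mathbb E\nabla^2\phi(\xi)\rangle|$ over this class.

*Step 1: interpolation.* For $0<\tau<1$, let $G_\tau\sim\mathcal N(0,(1-\tau)\Sigma_0+\tau\Sigma_1)$. The Gaussian interpolation formula reads
$$\frac d{d\tau}\mathbb E\phi(G_\tau)=\tfrac12\langle\Delta,\mathbb E\nabla^2\phi(G_\tau)\rangle.$$
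The covariance of $G_\tau$ dominates $\omega^2I$, where $\omega^2=\min(\tau,1-\tau)$. So we may write $G_\tau=\omega\xi+Y$ with $Y$ independent of $\xi$. For fixed $Y$, the function $\phi(\omega\,\cdot+Y)/\omega$ belongs to our class. The derivative above is therefore at most $\Lambda/(2\omega)$ in absolute value. Integrating in $\tau$ gives $W\le\sqrt2\,\Lambda$.

*Step 2: approximation.* Fix $\phi$ and let $V=\nabla\phi(B_1)$. Then
$$V=\mathbb EV+\int_0^1H_s\,dB_s,\qquad H_s=\mathbb E[\nabla^2\phi(B_1)\mid\mathcal F_s].$$
The matrix $H_s$ is symmetric, and $\overline{\mathbb E}H=\mathbb E\nabla^2\phi(\xi)$.

Let $V^i$ be a point of $N_i$ nearest to $V$, with martingale representation $V^i=\mathbb EV^i+\int H^i\,dB$. By (a) and the Itô isometry,
$$\overline{\mathbb E}\|H-H^i\|_{\rm HS}^2\le\rho_i^2.$$
Choose predictable orthogonal matrices $O$ with $\langle H-H^J,O\rangle=\|H-H^J\|_*$. The vector $\int_0^1O\,dB$ is standard Gaussian, and $V-V^J\in2T\cap\rho_J\mathbb B$. By (b),
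$$\overline{\mathbb E}\|H-H^J\|_*=\mathbb E\Big\langle V-V^J,\int_0^1O\,dB\Big\rangle\le t_J\rho_J.$$
Apply Lemma 7 to each $V^i$, obtaining subspaces $F^i$ with projections $P_i$. Combined with the last two displays, it gives
$$\overline{\mathbb E}(\dim F^i)^2\le Ct_i^4,\qquad\overline{\mathbb E}\|P_i^\perp H\|_{\rm HS}^2\le C\rho_i^2,\qquad\overline{\mathbb E}\|P_J^\perp H\|_*\le Ct_J\rho_J.$$

*Step 3: chaining.* Put $K_i=P_iHP_i$, so that $K_0=0$. We have $H-K_i=P_i^\perp H+P_iHP_i^\perp$. Since $H$ is symmetric, $\|H-K_i\|\le2\|P_i^\perp H\|$ in both the Hilbert–Schmidt and the nuclear norm.

The subspace $F=F^{i-1}+F^i$ is spanned by points of $N_i$, and $K_i-K_{i-1}=P_F(K_i-K_{i-1})P_F$. By (c) and Cauchy–Schwarz,
$$\overline{\mathbb E}|\langle\Delta,K_i-K_{i-1}\rangle|\le\varepsilon\,\overline{\mathbb E}\Big[(\dim F^{i-1}+\dim F^i+t_i^2)\,\|K_i-K_{i-1}\|_{\rm HS}\Big]\le C\varepsilon t_i^2(\rho_{i-1}+\rho_i).$$
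Since $\|\Delta\|_{\rm op}\le1$, we also have $\overline{\mathbb E}|\langle\Delta,H-K_J\rangle|\le Ct_J\rho_J$. Summing these estimates bounds $\Lambda$ as required. ∎

### A.3 Subgaussian Samples

Let $a,a_1,\dots,a_S$ be i.i.d. vectors in $\mathbb R^d$ with identity covariance and $\mathbb Ee^{\langle v,a\rangle}\le e^{\kappa^2|v|^2/2}$ for all $v$. Put
$$\bar a=\frac1S\sum_ja_j,\qquad\Sigma=\frac1S\sum_ja_ja_j^\top.$$
By (F6), fix $b=C\kappa\ge1$ with $a\le_{\rm cx}b\xi/2\le_{\rm cx}b\xi$.

**Lemma 9.** *Let $L\subset\rho\mathbb B$ be compact and symmetric, and let $x>0$. Each of the following holds with probability at least $1-e^{-x}$:*
$$\|\bar a\|_L\le b\,\frac{w(L)+\rho\sqrt{2x}}{\sqrt S},\qquad\max_{v\in L}|\Sigma^{1/2}v|\le b\Big(\rho+\frac{w(L)+\rho\sqrt{2x}}{\sqrt S}\Big),$$
$$w(\Sigma^{1/2}L)\le b\big(w(L)+\rho\sqrt{2x/S}\big).$$

*Proof.* Note that $w(\Sigma^{1/2}L)=\mathbb E_\beta\|S^{-1/2}\sum_j\beta_ja_j\|_L$. Each left side is therefore a seminorm $\Theta$ of $(a_1,\dots,a_S)$ with Lipschitz constant at most $\rho/\sqrt S$. For standard Gaussian arguments, the three means are at most $w(L)/\sqrt S$, $\rho+w(L)/\sqrt S$ and $w(L)$, the second by (F2).

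For $\lambda>0$, the function $e^{\lambda\Theta}$ is convex. Replacing the $a_j$ by $b\xi_j$ one at a time can only increase its mean. Now apply (F1) and Chernoff's bound. ∎

Next we verify condition (c). For a subspace $F$, let $\lambda_1,\dots,\lambda_{\dim F}$ be the eigenvalues of the compression of $\Sigma$ to $F$, and set
$$\delta(F)^2=\sum_j\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2.$$

**Lemma 10.** *Let $t\ge1$, and let $N\subset\mathbb R^d$ have at most $e^{t^2}$ points. With probability at least $1-2e^{-t^2}$, every subspace $F$ spanned by points of $N$ satisfies*
$$\delta(F)\le35b^2\,\frac{\dim F+t^2}{\sqrt S}.$$

*Proof. Step 1: a decomposition.* We claim that $a$ can be coupled with a random matrix $0\preceq M\preceq b^2I$ so that $Y=aa^\top+M$ satisfies
$$\mathbb EY=b^2I,\qquad\mathbb Ee^{\langle K,Y\rangle}\le\mathbb Ee^{b^2\langle\xi,K\xi\rangle}\quad\text{for all symmetric }K.\tag{4}$$
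If $a$ takes finitely many values, use (F7) and set $M=\operatorname{Cov}(b\xi\mid a)$. Then $Y=\mathbb E[b^2\xi\xi^\top\mid a]$, and (4) follows from Jensen's inequality.

In general, let $a^{(n)}\to a$ in $L^2$ be conditional expectations of $a$ on finite partitions. They satisfy $a^{(n)}\le_{\rm cx}b\xi/2$, so the construction applies to them. The pairs $(a^{(n)},M^{(n)})$ are tight, and we take a weak limit point. The identity in (4) passes to the limit because the $M^{(n)}$ are bounded. The inequality passes to the limit by Fatou's lemma.

Using independent copies $(a_j,M_j)$, write $\Sigma-I=\Xi_1-\Xi_2$, where
$$\Xi_1=\frac1S\sum_j(Y_j-b^2I),\qquad\Xi_2=\frac1S\sum_j(M_j-\mathbb EM).$$
For $F$ of dimension $n\ge1$, put $\theta=(n+t^2)/\sqrt S$. Let $\mathcal K_F$ be the set of symmetric matrices $K=P_FKP_F$ with $\|K\|_{\rm op}\le1$ and $\|K\|_{\rm HS}\le\theta$.

*Step 2: the term $\Xi_1$.* A standard normal variable $z$ satisfies $\log\mathbb Ee^{x(z^2-1)}\le2x^2$ for $|x|\le1/4$. For $K\in\mathcal K_F$, apply (4) to $K/(4b^2)$ and use Markov's inequality:
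$$\mathbb P\big(\langle\Xi_1,K\rangle>16b^2\theta^2\big)\le e^{-4S\theta^2+S\theta^2/8}\le e^{-3(n+t^2)^2}.$$
The set $\mathcal K_F$ is the unit ball of a normed space of dimension at most $n^2$. It has a $\frac12$-net in that norm with at most $5^{n^2}$ points. There are at most $e^{nt^2}$ subspaces $F$ of dimension $n$, and
$$\sum_{n\ge1}5^{n^2}e^{nt^2}e^{-3(n+t^2)^2}\le e^{-t^2}.$$
So with probability at least $1-e^{-t^2}$, we have $\langle\Xi_1,K\rangle\le32b^2\theta^2$ for all $F$ and all $K\in\mathcal K_F$.

*Step 3: the term $\Xi_2$.* The span of $N$ has dimension at most $e^{t^2}$. By (F5), the compression of $\Xi_2$ to this span has operator norm at most $5b^2t/\sqrt S$ with probability at least $1-e^{-t^2}$. Every $K\in\mathcal K_F$ has $\|K\|_*\le\sqrt n\,\theta$, and $t\sqrt n\le(n+t^2)/2$. On this event, therefore, $|\langle\Xi_2,K\rangle|\le3b^2\theta^2$.

*Step 4: conclusion.* On both events, $\langle\Sigma-I,K\rangle\le35b^2\theta^2$ for all $K\in\mathcal K_F$. We may assume $\delta=\delta(F)>\theta$.

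Let $K_*$ have the eigenvectors of the compression of $\Sigma$ to $F$, with eigenvalues $(\lambda_j-1)/(\lambda_j+1)$, and vanish on $F^\perp$. Then $(\theta/\delta)K_*\in\mathcal K_F$, and
$$\langle\Sigma-I,K_*\rangle=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j+1}\ge\delta^2.$$
Hence $\theta\delta\le35b^2\theta^2$. ∎

### A.4 Upper and Lower Bounds

The function $r$ is $\sigma$-Lipschitz, because $\|h\|_\infty\le\sigma\|h\|_{\mathcal H}$. Evaluating at a point of maximal variance gives $r(t)\ge\sigma\,\mathbb E(|z|-t)_+>0$ for a standard normal $z$. It follows that
$$\sigma+r(0)\le C\int_0^1r(t)\,dt\le C\sqrt S\,R_S,\qquad r(0)\le R_S+\sigma\sqrt S.\tag{5}$$

**Reduction to finite dimension.** Let $\mathbf X_1\subset\mathbf X_2\subset\cdots$ be finite sets with dense union, where $\mathbf X_1$ contains a point of maximal variance. Partitions of unity give linear contractions $I_n:\ell_\infty(\mathbf X_n)\to C(\mathcal X)$ with $I_n(h|_{\mathbf X_n})\to h$ for every $h\in C(\mathcal X)$. By dominated convergence, the distances between the restrictions of $\gamma_S$ and $\gamma$ to $\mathbf X_n$ increase to $D_S$.

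RKHS balls are compact in $C(\mathcal X)$, so the functions $r_{\mathbf X_n}$ of the restricted processes increase to $r$. It is therefore enough to prove the bounds on one such finite set $\mathbf X$.

Write the kernel matrix on $\mathbf X$ as $UU^\top$, where $U$ has full column rank $d$. Then $(f_j-m)|_{\mathbf X}=Ua_j$ almost surely, with $a_j$ as in Section A.3. Let $T$ be the image of the $\ell_1$ unit ball under $U^\top$. Then $\|Ux\|_\infty=\|x\|_T$ and $T\subset\sigma\mathbb B$. By the minimax theorem,
$$r_{\mathbf X}(t)=\mathbb E\min_{|h|\le t}\|\xi-h\|_T=\mathbb E\max_{v\in T}\big(\langle v,\xi\rangle-t|v|\big).\tag{6}$$
In the next two proofs, $W$ refers to $\|\cdot\|_T$ and $D_S$ refers to the restricted processes.

**Theorem 1 (restated).** *For $\kappa$-subgaussian $f$ and $u\ge1$, we have $D_S\le C_\kappa(R_S+\sigma u/\sqrt S)$ with probability at least $1-6e^{-u}$. Moreover, $\mathbb ED_S\le C_\kappa R_S$ and $D_S\to0$ almost surely.*

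*Proof.* In these coordinates, the vector (2) is
$$S^{-1/2}\sum_j\beta_ja_j+\Big(1-S^{-1/2}\sum_j\beta_j\Big)\bar a.$$
Hence $D_S\le2\|\bar a\|_T+D'$, where $D'=W(\mathcal N(0,\Sigma),\mathcal N(0,I))$. By Lemma 9 and (5), the first term obeys the claimed bound with probability at least $1-e^{-u}$.

If $u>S$, use $D'\le w(\Sigma^{1/2}T)+w(T)$. By Lemma 9 this is at most $C_\kappa(r(0)+\sigma\sqrt{u/S})$ with probability at least $1-e^{-u}$, and (5) gives the bound. From now on assume $u\le S$.

*Step 1: scales.* Put $t_i=2^i\sqrt u$, and let $J$ be the largest index with $t_J\le\sqrt S$. Define
$$\rho_0=\sigma+\frac{r(t_0)}{t_0},\qquad\rho_i=\frac{\rho_{i-1}}8+\frac{r(t_i)}{t_i},\qquad L_i=2T\cap\rho_i\mathbb B.$$
By (6), $w(L_i)\le2r(t_i)+t_i\rho_i\le3t_i\rho_i$. We have $t_i^2\rho_i=\frac12t_{i-1}^2\rho_{i-1}+t_ir(t_i)$ and $t_ir(t_i)\le2\int_{t_i/2}^{t_i}r$. Therefore
$$\sum_{i=0}^Jt_i^2\rho_i\le2\sigma u+4\sqrt S\,R_S.\tag{7}$$

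*Step 2: nets.* The set $N_0=\{0\}$ is a $\rho_0$-net of $T$. Given a $\rho_{i-1}$-net $N_{i-1}$, adjoin to it, for each $x\in N_{i-1}$, a maximal $\rho_i$-separated subset of $T\cap(x+\rho_{i-1}\mathbb B)$. This produces a $\rho_i$-net $N_i\supset N_{i-1}$.

Each adjoined set lies in $x+8L_i$, so it has at most $e^{Ct_i^2}$ points by (F2). Summing a geometric series gives $\log|N_i|\le Ct_i^2$. These nets do not depend on the data.

*Step 3: the good event.* Apply Lemma 9 to $L_i$ with $x=t_i^2\le S$, and Lemma 10 to $N_i$ with $t=Ct_i$. Outside an event of probability at most $4\sum_ie^{-4^iu}\le5e^{-u}$, for all $i\le J$,
$$\max_{v\in L_i}|\Sigma^{1/2}v|\le6b\rho_i,\qquad w(\Sigma^{1/2}L_i)\le5bt_i\rho_i,\qquad\delta(F)\le C_\kappa\frac{\dim F+t_i^2}{\sqrt S}.\tag{8}$$
The last bound holds for all $F$ spanned by points of $N_i$.

*Step 4: change of coordinates.* Fix a sample satisfying (8), and let $\Gamma=(I+\Sigma)^{1/2}$. The map $\Gamma^{-1}$ is an isometry from $\|\cdot\|_T$ to $\|\cdot\|_{\Gamma T}$. It sends the two covariances to $\Sigma_0=\Gamma^{-2}$ and $\Sigma_1=\Gamma^{-1}\Sigma\Gamma^{-1}$, whose sum is $I$.

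We check the hypotheses of Lemma 8 for the body $\Gamma T$ and the nets $\Gamma N_i$, with parameters $\rho_i'=7b\rho_i$, $t_i'=8bt_i$ and $\varepsilon=C_\kappa/\sqrt S$.

- (a) Every point of $T$ differs from a point of $N_i$ by some $v\in L_i$. For such $v$, $|\Gamma v|\le|v|+|\Sigma^{1/2}v|\le\rho_i'$.
- (b) Since $|v|\le|\Gamma v|$, we have $2\Gamma T\cap\rho_i'\mathbb B\subset7b\,\Gamma L_i$. The vector $\Gamma\xi$ has the law of $\xi+\Sigma^{1/2}\xi'$, with $\xi'$ an independent copy of $\xi$. Hence $w(\Gamma L_i)\le w(L_i)+w(\Sigma^{1/2}L_i)\le8bt_i\rho_i$.
- (c) Let $(e_j)$ be an orthonormal eigenbasis for the compression of $\Sigma$ to $F$. The vectors $\Gamma e_j/\sqrt{1+\lambda_j}$ form an orthonormal basis of $\Gamma F$. In this basis, the compression of $\Delta=\Gamma^{-1}(\Sigma-I)\Gamma^{-1}$ is diagonal with entries $(\lambda_j-1)/(\lambda_j+1)$. Its Hilbert–Schmidt norm is $\delta(F)$.

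Since $\rho_{i-1}\le8\rho_i$ and $t_J>\sqrt S/2$, Lemma 8 gives
$$D'\le\frac{C_\kappa}{\sqrt S}\sum_{i=0}^Jt_i^2\rho_i.$$
Together with (7), this proves the tail bound, which passes to $\mathcal X$ by the reduction above. Integrating it and using (5) bounds $\mathbb ED_S$. Taking $u=2\log S$ and applying the Borel–Cantelli lemma gives almost sure convergence. ∎

**Theorem 2 (restated).** *For Gaussian $f$ and $0\le t\le\sqrt S$, we have $\mathbb ED_S\ge c(1+t)r(t)/\sqrt S$.*

The second inequality of Theorem 2 follows by integrating $1/(1+t)$ over $[0,\sqrt S]$.

*Proof.* Write $r$ for $r_{\mathbf X}$. By Jensen's inequality $D_S\ge\|\bar a\|_T$, so
$$\mathbb ED_S\ge r(0)/\sqrt S.\tag{9}$$
This settles the case $t\le100$, so assume $t>100$. Put $\rho=r(t)/t$, $L=T\cap\rho\mathbb B$ and $w=w(L)$. By (6), $w\le2r(t)$.

*Step 1: the case $w<r(t)/2$.* If $\|\xi\|_L\le r(t)$, then every $v\in T$ with $|v|>\rho$ satisfies $\langle v,\xi\rangle\le t|v|$. The maximum in (6) is then at most $\|\xi\|_L$. Hence
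$$r(t)\le w+\mathbb E\big[\|\xi\|_T\,\mathbf 1\{\|\xi\|_L>r(t)\}\big].$$
If $w<r(t)/2$, the event here has probability at most $e^{-t^2/8}$ by (F1). Thus $r(t)\le Cr(0)e^{-t^2/16}$, and (9) gives the claim.

We may therefore assume $r(t)/2\le w\le2r(t)$. This implies $\rho/w\le1/50$ and $w\le2\rho\sqrt S$.

*Step 2: a training sample against a fresh sample.* The centered sample covariance has the law of $\hat\Sigma=S^{-1}\sum_{j<S}a_ja_j^\top$. Since $D_S\ge\|\bar a\|_T$, the triangle inequality gives
$$\mathbb EW\big(\mathcal N(0,\hat\Sigma),\mathcal N(0,I)\big)\le2\,\mathbb ED_S.$$
By rotation invariance in the index $j$, the pair $(\hat\Sigma,S^{-1/2}\sum_{j<S}\beta_ja_j)$ has the law of $(\hat\Sigma,\chi a_1)$. Here $\chi=(S^{-1}\sum_{j<S}\beta_j^2)^{1/2}$ is independent of the data, and $\mathbb E|\chi-1|\le\mathbb E|\chi^2-1|\le\sqrt{2/S}$.

Let $\phi$ be 1-Lipschitz for $\|\cdot\|_T$ and depend on the data only through $\hat\Sigma$. With $\xi$ independent of the data, the above and (9) give
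$$\mathbb E\phi(a_1)-\mathbb E\phi(\xi)\le2\,\mathbb ED_S+\sqrt{2/S}\;r(0)\le4\,\mathbb ED_S.\tag{10}$$

*Step 3: the test function.* Put $\lambda=\theta/(\rho\sqrt S)$ and
$$Y_v=\lambda\sum_{j=2}^{S-1}\big(\langle v,a_j\rangle^2-|v|^2\big).$$
By (F4) and $w\le2\rho\sqrt S$, we can fix an absolute constant $\theta>0$ so that $\mathbb E\max_{v\in L}|Y_v|\le w/4$ and $\lambda w\le1/32$. Define
$$\phi_0(x)=\max_{v\in L}\{\langle v,x\rangle+Y_v\},\qquad\phi(x)=\max_{v\in L}\{\langle v,x\rangle+Y_v+\lambda\langle v,a_1\rangle^2\}.$$
We have $Y_v+\lambda\langle v,a_1\rangle^2=\lambda\big(S\langle v,\hat\Sigma v\rangle-(S-2)|v|^2\big)$, so $\phi$ is admissible in (10). The function $\phi_0$ is independent of $(a_1,\xi)$, so $\mathbb E\phi_0(a_1)=\mathbb E\phi_0(\xi)$.

Let $v^*$ attain the maximum in $\phi_0(a_1)$. Then $\langle v^*,a_1\rangle\ge\|a_1\|_L-2\max_L|Y_v|$, and the right side has mean at least $w/2$. By Jensen's inequality,
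$$\mathbb E\phi(a_1)\ge\mathbb E\phi_0(\xi)+\lambda w^2/4.\tag{11}$$

For $v\in L$ we have $\langle v,a_1\rangle^2\le2w|\langle v,a_1\rangle|+(\|a_1\|_L-w)^2$. With $\tau=2\lambda w$, it follows that
$$\phi(\xi)\le\max_\pm\phi_0(\xi\pm\tau a_1)+\lambda(\|a_1\|_L-w)^2.$$
The last term has mean at most $\lambda\rho^2$ by (F1). Each vector $\xi\pm\tau a_1$ has the law of $\sqrt{1+\tau^2}\,\xi$, so
$$\mathbb E\phi_0(\xi\pm\tau a_1)\le\mathbb E\phi_0(\xi)+\tau^2w/2.$$
The difference $\phi_0(\xi+\tau a_1)-\phi_0(\xi-\tau a_1)$ is odd and $2\tau\rho$-Lipschitz in $a_1$. By (F1), its absolute value has mean at most $2\tau\rho$. Using $\max(x,y)=\frac12(x+y)+\frac12|x-y|$, we obtain
$$\mathbb E\phi(\xi)\le\mathbb E\phi_0(\xi)+\tau^2w/2+\tau\rho+\lambda\rho^2.\tag{12}$$

Combining (10), (11) and (12),
$$4\,\mathbb ED_S\ge\lambda w^2\Big(\frac14-2\lambda w-\frac{2\rho}w-\frac{\rho^2}{w^2}\Big)\ge\frac{\lambda w^2}8\ge\frac{\theta\,t\,r(t)}{32\sqrt S}.$$
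This is the claim. ∎

### A.5 Consequences

*Proof of Corollary 3.* By Theorems 1 and 2, it suffices to show that $r(t)\asymp t^{-2\alpha}$ as $t\to\infty$. Constants in this proof depend on $k$. Let $\varphi(\varepsilon)=-\log\mathbb P(\|g\|_\infty\le\varepsilon)$, let $\mathcal H_1$ be the unit ball of $\mathcal H$, and let $\Phi$ be the standard normal distribution function.

For the upper estimate, the Gaussian isoperimetric inequality gives
$$\mathbb P\big(\operatorname{dist}(g,t\mathcal H_1)\le\varepsilon\big)\ge\Phi\big(t+\Phi^{-1}(e^{-\varphi(\varepsilon)})\big)\ge\Phi\big(t-\sqrt{2\varphi(\varepsilon)}\big).$$
For $\varepsilon=Ct^{-2\alpha}$ and large $t$, this is at least $1-e^{-t^2/8}$. By Cauchy–Schwarz, $r(t)\le Ct^{-2\alpha}+Ce^{-t^2/16}$.

For the lower estimate, Kuelbs & Li (1993) show that under our hypothesis $\mathcal H_1$ is covered by $\exp(C\delta^{-2/(1+2\alpha)})$ balls of radius $\delta$ in $C(\mathcal X)$, for small $\delta$. Take $\varepsilon=2r(t)$. By Markov's inequality, $g$ is within $\varepsilon$ of $t\mathcal H_1$ with probability at least $1/2$. By Anderson's inequality, every ball of radius $2\varepsilon$ has probability at most $e^{-\varphi(2\varepsilon)}$. Hence
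$$\varphi(2\varepsilon)\le\log2+C(t/\varepsilon)^{2/(1+2\alpha)}.$$
For large $t$ we have $\varphi(2\varepsilon)\ge c\varepsilon^{-1/\alpha}$, and the inequality rearranges to $\varepsilon\ge ct^{-2\alpha}$. ∎

*Proof of Proposition 4.* The class $\mathcal P_\alpha$ contains the processes with constant paths of law $\mathcal N(\mu,c_\alpha^2)$, for all $\mu\in\mathbb R$. Two of them are at distance $|\mu-\mu'|$. Le Cam's two-point method gives the lower bound $c_\alpha S^{-1/2}$.

For the bound $c_\alpha S^{-\alpha}$, embed Euclidean $\mathbb R^{4S}$ isometrically in $C([0,1])$. For a subspace $F$ of dimension $2S$, let $\gamma_F$ be the law of $sP_F\xi$, where $s=c_\alpha S^{-\alpha-1/2}$. If $c_\alpha$ is small, then $\gamma_F\in\mathcal P_\alpha$, since
$$r(t)=s\,\mathbb E(|P_F\xi|-t)_+\le s(1+t)^{-2\alpha}\,\mathbb E(1+|P_F\xi|)^{1+2\alpha}.$$
Draw $F$ uniformly at random. The data span a subspace $F_0$ of dimension $S$. By rotation invariance, given the data, $F=F_0\oplus F_1$ with $F_1$ a uniform $S$-dimensional subspace of the $3S$-dimensional space $F_0^\perp$.

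Let $F'=F_0\oplus F_1'$ be a conditionally independent copy of $F$. For a fixed unit vector $x\in F_0^\perp$, we have $\mathbb E\operatorname{dist}(x,F_1')\ge\mathbb E\operatorname{dist}(x,F_1')^2=2/3$. Since $\gamma_{F'}$ is supported on $F'$,
$$\mathbb EW(\gamma_F,\gamma_{F'})\ge s\,\mathbb E\operatorname{dist}(P_{F_1}\xi,F_1')\ge\tfrac23s\,\mathbb E|P_{F_1}\xi|\ge c_\alpha S^{-\alpha}.$$
By the triangle inequality, the Bayes risk of any estimator is at least half of this. For $\alpha\ne1/2$, Theorem 1 gives the matching upper bound. ∎

*Proof of Corollary 5.* We have $\|m_S-m\|_\infty\le D_S$, so the centered laws are within distance $2D_S$. Test them against the 2-Lipschitz functions $h\mapsto|h(x)\pm h(x')|$. The means of these functions are $\sqrt{2/\pi}$ times the standard deviations of $h(x)\pm h(x')$, which therefore differ by at most $CD_S$. By polarization,
$$\|k_S-k\|_\infty\le C(\sigma+D_S)D_S.$$
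Let $\mathcal D=(\mathbf X,\mathbf y)$ have noise variance $s^2$. The posterior under $\gamma$ is the law of
$$h+k(\cdot,\mathbf X)\big(k(\mathbf X,\mathbf X)+s^2I\big)^{-1}\big(\mathbf y-h(\mathbf X)-s\xi\big),$$
with $h\sim\gamma$ independent of $\xi$. The same formula holds for $\gamma_S$. Couple the two priors optimally and use the same $\xi$. Both inverse matrices have norm at most $s^{-2}$, and they differ by at most $C_{\mathcal D}\|k_S-k\|_\infty$. The claim follows. ∎

### A.6 Failure Without Subgaussian Tails

*Proof of Proposition 6.* For $j\ge1$, let
$$\pi_j=\tfrac14\exp(-4^j/j^4),\qquad n_j=\lceil\pi_j^{-2j}\rceil.$$
Choose tent functions $\psi_{j1},\dots,\psi_{jn_j}$ of height one, with disjoint supports inside the block $(2^{-j},2^{1-j})$. Let $\zeta_{jl}$ be independent symmetric variables, equal to $\pm2^j$ with probability $\pi_j$ each and to $\pm1$ otherwise. Then $1\le\operatorname{Var}\zeta_{jl}\le C$. Define
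$$f=\sum_{j\ge1}j^{-1/4}2^{-j}\sum_{l\le n_j}\zeta_{jl}\psi_{jl}.$$
On block $j$ we have $|f|\le j^{-1/4}$. So $f$ is continuous and $\|f\|_\infty\le1$. The kernel is continuous by dominated convergence.

*Entropy.* In the canonical semi-metric, every point outside the tents of the first $j$ blocks is within $C2^{-j}$ of the point $0$. Each tent in the first $j$ blocks is covered by $2^j+1$ balls of radius $C2^{-j}$. The logarithm of the covering number at this radius is thus at most
$$\log\Big(1+(2^j+1)\sum_{i\le j}n_i\Big)\le C\,4^j/j^3.$$
Dudley's integral is therefore at most $C\sum_jj^{-3/2}<\infty$.

*Tails.* Fix $q>2$ and let $q'=q/(q-1)<2$. Then $\sup_{j,l}\mathbb E\exp(2|\zeta_{jl}|^{q'})<\infty$. It follows that
$$\log\mathbb Ee^{\lambda\zeta_{jl}}\le C_q(\lambda^2+|\lambda|^q),$$
by Taylor expansion for $|\lambda|\le1$ and by Young's inequality for $|\lambda|>1$. Any $\ell(f)$ is a finite sum $\sum c_{jl}\zeta_{jl}$ with $\sum c_{jl}^2\le s^2$, and hence with $\sum|c_{jl}|^q\le s^q$. Independence gives the second property.

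*Divergence.* Consider block $j=S$. At the peak of each of its tents, the vector $S^{1/4}(f_1,\dots,f_S)$ equals a given element of $\{\pm1\}^S$ with probability $\pi_S^S$, independently across tents. The probability that some sign pattern occurs at no peak is at most
$$2^S\exp(-n_S\pi_S^S)\le2^Se^{-4^S}.$$
By the Borel–Cantelli lemma, almost surely every sign pattern occurs for all large $S$.

The sample (2) can be written as $m_S+S^{-1/2}\sum_j(\beta_j-\bar\beta)f_j$, where $\bar\beta$ is the average of the $\beta_j$. Evaluate it at a peak whose signs match those of $\beta_j-\bar\beta$. Its supremum norm is then at least
$$S^{-3/4}\sum_{j=1}^S|\beta_j-\bar\beta|-1,$$
which tends to infinity in probability. So $\gamma_S$ gives vanishing mass to every bounded subset of $C([0,1])$, and no subsequence converges weakly. ∎
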